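# Near-Quadratic Bounds for String Matching with the '\*' Wildcard in the Parallel Equality-Comparison Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well string matching with the '\*' wildcard can be parallelized when characters come from a large alphabet and can only be tested for equality. For a text of length $n$ and a pattern of length $m\le n$, a sequential scan makes $O(n)$ comparisons, and a single round of $nm$ comparisons also suffices. We show that the second algorithm is nearly optimal unless the number of rounds is polynomial in $m$.

- **Lower bound.** Randomized algorithms need $nm/\mathrm{polylog}\,m$ comparisons in constant rounds, and $nm^{1-o(1)}$ comparisons in $m^{o(1)}$ rounds.
- **Nearly matching algorithm.** For $m=n$ and $\log n\le R\le n$, the optimal number of comparisons in $R$ rounds is $n^2/2^{g}$, where $g$ lies between $\Omega(\sqrt{\log n\log R})$ and $O(\sqrt{\log n\log R\log\log n})$.
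- **MPC.** Hajiaghayi, Saleh, Seddighin and Sun solve the problem in logarithmic rounds when the pattern fits in one machine. For MPC algorithms with near-linear total memory that use only equality tests, as theirs does, a pattern longer by a polynomial factor forces polynomially many rounds.

The lower bounds do not apply to algorithms that hash or sort characters.

## 1 Introduction

A '\*' in a pattern stands for an arbitrary string. The stars cut the pattern into *subpatterns*, and the task is to find these in the text, in order and without overlap. When every subpattern is a single character, this is subsequence testing. The sequential solution is greedy: it takes the leftmost available occurrence of each subpattern in turn, using the Knuth–Morris–Pratt (KMP) algorithm [5].

Hajiaghayi, Saleh, Seddighin and Sun [4] study wildcards in the massively parallel computation (MPC) model, with $\widetilde O(n^x)$ machines of memory $\widetilde O(n^{1-x})$. They obtain constant rounds for '?' and '+'. For '\*' they obtain $O(\log n)$ rounds in two cases: when $m=O(n^{1-x})$ (their Theorem 6.1, based on KMP), and when no subpattern is a prefix of another (their Theorem 6.2, based on hashing). They leave the general case open, and point to the $\Omega(nm)$ size of the table of subpattern occurrences as the obstacle. A large table is not by itself a lower bound, since the greedy scan reads only a linear part of it. We ask how much of it a parallel algorithm has to read.

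The classical setting for such questions is the parallel comparison model of Valiant [9]. Breslauer and Galil [2, 3] showed that string matching without wildcards takes $\Theta(\log\log n)$ rounds for deterministic algorithms with linearly many equality tests. For patterns with stars, Bertossi and Logi [1] gave a logarithmic-time algorithm with $O(nm)$ work. We know of no published comparison lower bound for stars beyond the one inherited from plain string matching.

Two recent papers are close to ours in technique. Lohrey [7] encodes formula evaluation in subsequence testing to prove $\mathsf{NC}^1$-hardness, viewing pieces of the text as monotone maps on pattern offsets. Li, Fu, Shi and Yao [6] prove round–query tradeoffs for regular expressions with oracle predicates, using address functions and trees of guards. Neither paper bounds the number of character comparisons.

**The comparison model:** An algorithm knows $n$, $m$ and the positions of the stars. In each round it chooses pairs of characters, from the text, the pattern or both, and learns which pairs are equal. All other computation is free. For the lower bounds, the alphabet has at least $2n$ symbols.

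An MPC algorithm is *comparison-based* if it treats characters as opaque words. These can be stored, copied and sent, and two of them can be tested for equality when they are on the same machine. Some restriction is to be expected, because superconstant round lower bounds for unrestricted MPC face circuit complexity barriers [8].

### 1.1 Our Results and Techniques

Let $C(n,m,R)$ be the least worst-case expected number of comparisons of a randomized $R$-round algorithm for '\*' matching with error at most $1/3$. Clearly $C(n,m,1)\le nm$.

**Theorem 3.1** (restated). *For $16\le m\le n$ and $2\le R\le m$,*
$$C(n,m,R)\ge \frac{nm}{(\log m)^{O(R)}}\qquad\text{and}\qquad C(n,m,R)\ge\frac{nm}{2^{O(\sqrt{\lambda\log m\log R})}},$$
*where $\lambda=\log(2\log m/\log R)$. This holds even if the subpatterns are pairwise distinct single characters.*

The proof starts from a tree of if-then-else nodes whose conditions are themselves slightly smaller trees of the same kind. With single variables as conditions, as in [6], two rounds already reduce the number of queries to its square root. With nested conditions, we show that subpolynomially many rounds save only a subpolynomial factor. We then encode the tree in a subsequence instance whose variable characters sit in a few *pools*, inside which their order is irrelevant. Each such character can therefore be hidden among almost $n$ positions, and the two costs multiply.

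**Corollary 4.1** (restated). *Fix $0<\varepsilon\le x<1$. For $n^{1-x+\varepsilon}\le m\le n$ and large $n$, a comparison-based MPC algorithm with $\widetilde O(n^x)$ machines of memory $\widetilde O(n^{1-x})$ needs $m^{\Omega(\varepsilon^2/\log(2/\varepsilon))}$ rounds.*

Thus the exponent in the hypothesis $m=O(n^{1-x})$ of [4, Theorem 6.1] is optimal for comparison-based algorithms. Our hard patterns also satisfy the hypothesis of [4, Theorem 6.2], so the hashing used there cannot be replaced by equality tests. For the same reason, these patterns are easy for unrestricted MPC, and we do not settle the general question in that model.

The square root in the exponent of Theorem 3.1 is necessary.

**Theorem 5.1** (restated). *For large $n$, $m\le n$ and $\log n\le R\le n$, there is an always-correct randomized $R$-round algorithm that makes $n^2/2^{\Omega(\sqrt{\log n\log R})}$ comparisons in expectation.*

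This theorem counts only comparisons. It reduces matching to the composition of a few monotone maps, which we evaluate by alternating between forward and backward trajectories on coarser and coarser grids. For $m=n$ and small fixed $\varepsilon$, the two theorems show that the number of rounds needed to get down to $n^{2-\varepsilon}$ comparisons is between $n^{\Omega(\varepsilon^2/\log(1/\varepsilon))}$ and $n^{O(\varepsilon^2)}$.

| Rounds | Lower bound | Upper bound |
|---|---|---|
| $O(1)$ | $n^2/\mathrm{polylog}\,n$ | $n^2$ |
| $(\log n)^c$, fixed $c\ge1$ | $n^2/2^{O(\sqrt{\log n}\,\log\log n)}$ | $n^2/2^{\Omega(\sqrt{\log n\log\log n})}$ |
| $n^\delta$, fixed $0<\delta\le1$ | $n^{2-O(\sqrt{\delta\log(2/\delta)})}$ | $n^{2-\Omega(\sqrt\delta)}$ |

*Table 1: Overview of the bounds on equality comparisons for $m=n$.*

## 2 Preliminaries

Logarithms are to base 2. A subpattern is a maximal nonempty substring of the pattern that contains no star.

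**Problem 2.1.** Given $T\in\Sigma^n$ and $P\in(\Sigma\cup\{*\})^m$, decide whether the subpatterns of $P$ have disjoint occurrences in $T$ in their order in $P$.

Our hard patterns begin and end with a star. The lower bounds therefore also hold when $P$ must match all of $T$. We use one external result, and only in Section 5.

**Theorem 2.2** (Proven in [2]). *All occurrences of a pattern without wildcards in a text of length $n$ can be found with $O(n)$ equality comparisons in $O(\log\log n)$ rounds.*

## 3 Lower Bound for the '\*' Wildcard

**Theorem 3.1.** *Let $16\le m\le n$, $2\le R\le m$ and $\lambda=\log(2\log m/\log R)$. Then*

1. $C(n,m,R)\ge nm/(\log m)^{O(R)}$;
2. $C(n,m,R)\ge nm/2^{O(\sqrt{\lambda\log m\log R})}$.

*Both bounds hold even if the subpatterns are pairwise distinct single characters.*

We first prove a query lower bound for a Boolean function, and then transfer it to strings.

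### 3.1 Selector trees

**Definition 3.2.** Fix integers $h\ge0$ and $d,s\ge1$. In the *selector tree* $F(h,d,s)$, every internal node $u$ has three children: a selector $u_{\rm sel}$ and two branches $u_0,u_1$. Let $\sigma(v)$ and $b(v)$ count the selector edges and the branch edges on the path from the root to $v$. A node $v$ is a leaf exactly when
$$b(v)+d\,\sigma(v)\ge h\qquad\text{or}\qquad \sigma(v)=s.$$
An input $z$ gives each leaf a value in $\{0,1\}$. An internal node $u$ *chooses* the branch $u_c$, where $c$ is the value of $u_{\rm sel}$, and takes the value of that branch.

The tree has depth at most $h$, and the two branches of a node have isomorphic subtrees. The *source* of a node $v$ is the leaf reached from $v$ by following chosen branches. It lies below none of the selectors that determine this path. Hence **flipping the source of $v$ flips the value of $v$ and does not change which leaf is the source**.

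The root is *relevant*, and so are the selector and the chosen branch of every relevant node. We give each leaf a deadline, and show that an algorithm is unlikely to query any relevant leaf by its deadline.

**Definition 3.3.** Let $\tau$ be a real function on the nodes with $\tau(\text{root})=R$ and $\tau(u_0)=\tau(u_1)=\tau(u)$ for all internal $u$. A *guard* of a leaf $w$ is an ancestor $u$ such that the path to $w$ leaves $u$ by a branch edge and $\tau(u_{\rm sel})\ge\tau(w)-1$. We call $\tau$ a *$\kappa$-schedule* if every leaf $w$ with $\tau(w)\ge1$ has at least $\kappa$ guards.

**Lemma 3.4.** *Suppose the tree has a $\kappa$-schedule. A deterministic algorithm that makes at most $q$ leaf queries in $R$ rounds computes the value of the root with probability at most $\frac12+q2^{-\kappa-1}$ on a uniformly random input.*

*Proof.* Call a query to $w$ in round $t$ *early* if $w$ is relevant and $t\le\tau(w)$. Let $A_{w,t}$ be the set of inputs on which $w$ is queried in round $t$. Let $E_{w,t}\subseteq A_{w,t}$ consist of the inputs on which this query is early and no previous round had an early query. We claim that $|E_{w,t}|\le2^{-\kappa}|A_{w,t}|$.

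Let $U$ be the set of guards of $w$, which does not depend on the input. If $E_{w,t}$ is nonempty, then $\tau(w)\ge1$, so $|U|\ge\kappa$. The subtrees rooted at $u_{\rm sel}$ for $u\in U$ are disjoint. For $z\in E_{w,t}$ and $V\subseteq U$, obtain $z^V$ from $z$ by flipping the source of $u_{\rm sel}$ for every $u\in V$.

Each flipped leaf is relevant under $z$ and has deadline $\tau(u_{\rm sel})\ge\tau(w)-1\ge t-1$. So it is not queried on $z$ before round $t$. The first $t-1$ rounds are thus the same on $z$ and $z^V$, and $z^V\in A_{w,t}$.

Under $z$, every guard chooses the branch containing $w$. Under $z^V$, exactly the guards in $V$ do not. Hence $z^V$ determines $V$, and then $z$. The map $(z,V)\mapsto z^V$ is injective, which proves the claim.

Summing over $w$ and $t$, an early query occurs with probability at most $q2^{-\kappa}$. Every query to the source of the root is early. The inputs on which that source is not queried are paired up by flipping it, and the algorithm is correct on exactly one input of each pair. ∎

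**Lemma 3.5.** *The tree $F(h,d,s)$ has an $(h-ds-f)$-schedule in each of these cases:*

1. *$s=R$ and $f=0$;*
2. *$s\ge1+2\theta h$ and $f=1+(2/\theta)\ln(2R)$, for some $0<\theta\le1/2$.*

*Proof.* A leaf $w$ with $\sigma(w)<s$ has $b(w)\ge h-ds$. So it suffices to show that $\tau(w)\ge1$ implies two things: $\sigma(w)<s$, and at most $f$ branch edges on the path to $w$ start at non-guards.

In case 1, put $\tau(v)=R-\sigma(v)$. If $\tau(w)\ge1$ then $\sigma(w)<s$. Every ancestor $u$ satisfies $\sigma(u_{\rm sel})\le\sigma(w)+1$, so every branch edge on the path starts at a guard.

In case 2, define weights $\omega$ and charges $Z$. The root has $\omega=1$ and $Z=0$, and for $c\in\{0,1\}$,
$$\omega(u_c)=(1-\theta)\,\omega(u),\quad Z(u_c)=Z(u),\qquad \omega(u_{\rm sel})=2\omega(u),\quad Z(u_{\rm sel})=Z(u)+\omega(u).$$
Put $\tau(v)=R(1-Z(v))$. Fix a leaf $w$ with $\tau(w)\ge1$, so that $Z(w)<1$. For $u$ on the path to $w$, let
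$$H(u)=\omega(u)+Z(w)-Z(u).$$
This potential is less than 2 at the root. A selector edge leaves it unchanged, and a branch edge out of $u$ lowers it by $\theta\omega(u)$. Therefore
$$2^{\sigma(w)}(1-\theta)^{b(w)}=H(w)<2.$$
Since $1-\theta\ge2^{-2\theta}$ and $b(w)\le h$, we get $\sigma(w)<1+2\theta h\le s$.

Now suppose a branch edge of the path starts at a non-guard $u$. This means that $\omega(u)>Z(w)-Z(u)+1/R$. Then $H(u)>1/R$ and $\omega(u)>H(u)/2$, so the edge multiplies $H$ by less than $1-\theta/2$. If there are $f'\ge1$ such edges, the potential at the start of the last one gives $1/R<2e^{-\theta(f'-1)/2}$. Hence $f'\le f$. ∎

### 3.2 Reduction from selector trees

A *gadget* consists of a word $p$ with pairwise distinct letters and a *template* $W$. The template is a sequence $S_0,Q_1,S_1,\dots,Q_k,S_k$. The $S_i$ are fixed, possibly empty, strings over the letters of $p$. The *pools* $Q_i$ partition the letters of $p$. Each letter is labelled with a condition of the form $z_w=c$ for a leaf $w$.

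An *instance* of $W$ at $z$ replaces each pool by those of its letters whose conditions hold, **in any order**. The gadget *tests* $(v,c)$ if, for every $z$ and every instance at $z$, the word $p$ is a subsequence of the instance exactly when $v$ has value $c$.

**Lemma 3.6.** *Let $\mu\ge\max(h,s)$. There is a gadget testing $(\mathrm{root},1)$ in $F(h,d,s)$ whose word has length $\ell$ and whose template has $k$ pools, where*
$$\log\ell\le(h+d)(1+3\cdot2^{-d}),\qquad k\le(2e\mu/s)^s.$$
*Its fixed strings have total length at most $h\ell$.*

*Proof.* We build a gadget for every pair $(v,c)$. For a leaf $v$, take one letter labelled $z_v=c$, one pool, and empty fixed strings.

For an internal node $u$, take gadgets $A,X,Y,B$ over disjoint alphabets that test $(u_{\rm sel},1)$, $(u_0,c)$, $(u_1,c)$ and $(u_{\rm sel},0)$, respectively. By isomorphism, $W_X$ and $W_Y$ have equally many pools. Form $W_{XY}$ by concatenating their corresponding fixed strings and uniting their corresponding pools. Restricting an instance of $W_{XY}$ to the alphabet of $X$ or of $Y$ gives an instance of $W_X$ or of $W_Y$. Define
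$$p=p_A\,p_X\,p_Y\,p_B,\qquad W=W_A\;p_X\;p_A\;W_{XY}\;p_B\;p_Y\;W_B.$$

Fix an instance, and use the names of the templates for its parts. Suppose $u_{\rm sel}$ has value 1. Then $p_A$ embeds in $W_A$, and $p_B$ does not embed in $W_B$.

- If $p_Y$ embeds in $W_{XY}$, then $p$ embeds in $W$, using the fixed copies of $p_X$ and $p_B$.
- Conversely, every embedding of $p$ must send the first letter of $p_B$ into the fixed copy of $p_B$. To the left of that position, letters of $Y$ occur only in $W_{XY}$. So $p_Y$ embeds in $W_{XY}$.

Thus $p$ embeds exactly when $u_1$ has value $c$.

The case where $u_{\rm sel}$ has value 0 is the mirror image. The last letter of $p_A$ must go into the fixed copy of $p_A$, which forces $p_X$ into $W_{XY}$. Conversely, an embedding of $p_X$ there extends to $p$, using the fixed copies of $p_A$ and $p_Y$ and then $W_B$.

It remains to bound the sizes. Each level of the recursion adds one fixed copy of each of its letters, which gives the bound $h\ell$. The word lengths and the numbers of pools satisfy
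$$\ell(u)=2\ell(u_{\rm sel})+2\ell(u_0),\qquad k(u)=2k(u_{\rm sel})+k(u_0),$$
and both equal 1 at leaves.

Let $\beta=2+2^{2-d}$ and $i(v)=h-b(v)-d\sigma(v)$. Every node has $i(v)+d\ge1$. Since $2\beta^{1-d}+2\le\beta$, induction gives $\ell(v)\le\beta^{i(v)+d}$. Also $\log\beta\le1+3\cdot2^{-d}$, which proves the bound on $\ell$.

Finally, record each root-to-leaf path as its sequence of edge types, selector or branch. Then $k$ is the sum of $2^{\sigma}$ over the distinct sequences. No sequence is a proper prefix of another, so each is determined by the positions of its at most $s$ selector edges. Hence
$$k\le2^s\sum_{j\le s}\binom hj\le(2e\mu/s)^s.\qquad∎$$

### 3.3 Hiding the letters of a pool

**Lemma 3.7.** *Take the gadget of Lemma 3.6 and put $L=\lfloor n/(2k)\rfloor$. Suppose that $2\ell+1\le m$, $h\ell\le n/2$ and $L\ge2\ell$, and that the tree has a $\kappa$-schedule. Then $C(n,m,R)=\Omega(L2^\kappa)$, even for one fixed pattern whose subpatterns are distinct single characters.*

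*Proof.* If $p=a_1\cdots a_\ell$, let $P={*}a_1{*}a_2{*}\cdots{*}a_\ell{*}$, padded with stars to length $m$.

To form $T$ from $z$, replace each pool by $L$ cells. Assign to the letters of the pool distinct, uniformly random cells, called their *slots*, independently for different pools. The slot of $a$ contains $a$ if the condition of $a$ holds. Every other cell contains a symbol that appears nowhere else. Pad the text to length $n$ with further such symbols. Then $P$ occurs in $T$ exactly when the root has value 1.

A *probe* $(a,y)$ compares a pool cell $y$ with a copy of $a$ in the pattern or in a fixed string. It is a *hit* if $y$ is the slot of $a$. Its answer is "equal" exactly when it is a hit and the condition of $a$ holds. The answers to all other comparisons are independent of $z$ and of the slots. In particular, two different pool cells are never equal.

Take an $R$-round algorithm with expected cost at most $C$. We may assume that it never repeats a probe. Stop it before it exceeds $N=\lfloor20C\rfloor$ comparisons. By Markov's inequality, this adds at most $1/20$ to its error.

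Fix $z$ and the algorithm's coins, and list the probes in order, using a fixed order within each round. Each probe is determined by which earlier probes were hits. So, for given indices $i_1<\dots<i_q$, the event that these are the first $q$ hits either is impossible or prescribes the slots of $q$ distinct letters. Its probability is at most $(L-\ell)^{-q}\le(2/L)^q$. For $q=\lfloor40eN/L\rfloor+1$, we obtain
$$\Pr[\text{at least $q$ hits}]\le\binom Nq\Big(\frac2L\Big)^q\le\Big(\frac{2eN}{qL}\Big)^q\le\frac1{20}.$$

We now evaluate the tree by choosing the slots ourselves and simulating the algorithm. In each round we know which probes are hits, and we answer each hit with one leaf query. We give up if the number of hits would reach $q$. This takes $R$ rounds and at most $q-1\le800eC/L$ queries. For every $z$, it succeeds with probability at least $\frac23-\frac1{10}=\frac12+\frac1{15}$.

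By averaging, some fixed choice of coins and slots does at least as well on a uniformly random $z$. Lemma 3.4 gives $(800eC/L)\,2^{-\kappa-1}\ge1/15$. ∎

*Proof of Theorem 3.1.* The one-leaf tree, with $h=\kappa=0$, already gives $C(n,m,R)=\Omega(n)$.

Let $\mu=\log m\ge4$. For integers $d\ge1$ and $1\le s\le\mu$ to be chosen below, put
$$\bar k=(2e\mu/s)^s,\qquad h=\big\lfloor\mu-d-3\mu2^{-d}-\log(4\mu\bar k)\big\rfloor.$$
With $f$ as in the applicable case of Lemma 3.5, let
$$\Lambda=s\log(2\mu/s)+ds+\mu2^{-d}+f+\log\mu.$$
We claim that $C(n,m,R)\ge nm\,2^{-O(\Lambda)}$.

If $h<1$, then $\mu=O(\Lambda)$, and the claim follows from the bound $\Omega(n)$. Otherwise Lemma 3.6 gives $k\le\bar k$ and $\ell\le m/(4\mu\bar k)$. The three size conditions of Lemma 3.7 follow, and $L\ge n/(4\bar k)$. That lemma gives $C(n,m,R)=\Omega(n2^{h-ds-f}/\bar k)$, which proves the claim.

For part 1, the bound $\Omega(n)$ suffices if $R>\mu$. Otherwise take $s=R$, $d=\lceil\log\mu\rceil$ and $f=0$. Then $\Lambda=O(R\log\mu)$.

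For part 2, write $\rho=\log R\in[1,\mu]$ and take
$$\theta=\tfrac14\sqrt{\rho/(\mu\lambda)},\qquad d=\lceil\log(1/\theta)\rceil,\qquad s=\lceil1+2\theta\mu\rceil.$$
Here $\theta\le1/4$, so $s\le2+\mu/2\le\mu$, and case 2 of Lemma 3.5 applies. Moreover $\theta\mu\ge1/4$ and $\log(1/\theta)=O(\lambda)$. Hence $s=\Theta(\theta\mu)$, and
$$\Lambda=O(\theta\mu\lambda+\rho/\theta+\log\mu)=O(\sqrt{\lambda\mu\rho}).\qquad∎$$

## 4 Comparison-Based MPC Algorithms

**Corollary 4.1.** *Fix $0<\varepsilon\le x<1$. For $n^{1-x+\varepsilon}\le m\le n$ and large $n$, every comparison-based MPC algorithm for Problem 2.1 with error at most $1/3$ and with $\widetilde O(n^x)$ machines of memory $\widetilde O(n^{1-x})$ needs $m^{\Omega(\varepsilon^2/\log(2/\varepsilon))}$ rounds.*

*Proof.* The coins and the earlier comparisons determine which input characters each machine holds at the start of a round. Comparing all pairs on every machine therefore simulates the round. So $R$ MPC rounds give an $R$-round algorithm with $\widetilde O(Rn^{2-x})$ comparisons.

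If $R\ge m^{\varepsilon/4}$, we are done. Otherwise, for large $n$, the number of comparisons is at most $n^{2-x+\varepsilon/2}\le nm^{1-\varepsilon/2}$. Write $\max(R,2)=m^\delta$. Part 2 of Theorem 3.1 gives $\delta\log(2/\delta)=\Omega(\varepsilon^2)$, and hence $\delta=\Omega(\varepsilon^2/\log(2/\varepsilon))$. ∎

## 5 A Nearly Matching Algorithm

**Theorem 5.1.** *For large $n$, $m\le n$ and $\log n\le R\le n$, Problem 2.1 has an always-correct randomized $R$-round algorithm that makes $n^2/2^{\Omega(\sqrt{\log n\log R})}$ equality comparisons in expectation.*

We cut the text into blocks, and describe the progress of the greedy scan through each block by a monotone map. After preprocessing, one value of such a map costs $O(n)$ comparisons. The following lemma, proved in Appendix A, lets us compose the maps from sublinearly many values.

**Lemma 5.2.** *Let $r,D\ge2$ and $J\ge1$ be integers, and let $K=r^J$. Given evaluation access to nondecreasing maps $\varphi_1,\dots,\varphi_K$ from $\{0,\dots,\ell\}$ to itself, one can compute $\varphi_K\circ\dots\circ\varphi_1(0)$ deterministically in $rJ+2$ rounds with $O\big(JK^2(\ell/D+D^{J+1})\big)$ evaluations.*

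### 5.1 Relation to monotone maps

Let $G\ge2$ be an integer with $G^3\le n$. Put $K=G^2$, $\Delta=\lceil n/K\rceil$ and $e_t=\min(t\Delta,n)$. *Block* $t$ is $T[e_{t-1}+1,e_t]$, and *window* $t$ consists of blocks $t$ and $t+1$. Number the non-star characters of $P$ from 1 to $\ell$.

For $0\le j\le\ell$, place the characters after the $j$-th as follows.

- If characters $j$ and $j+1$ belong to the same subpattern, put the rest of that subpattern at positions $e_{t-1}+1,e_{t-1}+2,\dots$, without testing it.
- Put each later subpattern at its leftmost occurrence that begins after $e_{t-1}$ and after everything already placed. If there is none, put it at $\infty$.

Let $\varphi_t(j)$ be $j$ plus the number of characters placed at positions at most $e_t$.

**Observation 5.3.** *Each $\varphi_t$ is nondecreasing, and $P$ occurs in $T$ if and only if $\varphi_K\circ\dots\circ\varphi_1(0)=\ell$.*

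*Proof.* Let $j<j'$. We show that every character $i>j'$ is placed no later from $j'$ than from $j$. If it is placed from $j'$ without a test, its position is $e_{t-1}+i-j'$, while its position from $j$ is at least $e_{t-1}+i-j$. For each later subpattern, the occurrence used from $j$ is, by induction, also available from $j'$. It follows that $\varphi_t(j)\le\varphi_t(j')$.

Next, let $j_t$ count the characters that the greedy scan of the whole text places at positions at most $e_t$. The placement defining $\varphi_t(j_{t-1})$ agrees with that scan, so $\varphi_t(j_{t-1})=j_t$. The scan succeeds exactly when $j_K=\ell$. ∎

### 5.2 Evaluating the maps

> **Algorithm 1: Preprocess$(T,P,G)$**
>
> 1. In parallel, find all occurrences of every subpattern longer than $G$, using Theorem 2.2.
> 2. Sample each text position independently with probability $\min(1,3\ln n/G)$, and compare it with all characters of $T$ and $P$. Call a subpattern *open* if it has length at most $G$ and contains a symbol that was not sampled.
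> 3. Split the open subpatterns, in order, into groups of $G$; the last group may be smaller. In the first subpattern of each group, choose an unsampled symbol as the group's *anchor*. Compare every anchor with all of $T$.
> 4. A group is *blocked at $t$* if its anchor is absent from window $t$. For every group and every $t$ at which it is not blocked, compare all characters of the group with all of window $t$.

**Lemma 5.4.** *Algorithm 1 takes $O(\log\log n)$ rounds and $O(n^2\log n/G)$ expected comparisons. Afterwards, any value $\varphi_t(j)$ can be computed exactly in one round with $O(n)$ comparisons.*

*Proof.* There are $O(n/G)$ long subpatterns and $O(n/G)$ groups, so Steps 1 and 3 cost $O(n^2/G)$. Step 2 costs $O(n^2\log n/G)$ in expectation.

With probability at least $1-n^{-2}$, every symbol that occurs more than $G$ times in $T$ is sampled. In that case each anchor lies in at most $2G$ windows, and Step 4 costs at most $\ell\cdot2G\cdot2\Delta=O(n^2/G)$. In every case it costs $O(n^2)$. This proves the first claim.

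After Step 2, we know all occurrences of all subpatterns that are not open. Since $G\le\Delta$, an occurrence of an open subpattern that begins in block $t$ lies in window $t$. So if a group is not blocked at $t$, we know all occurrences of its subpatterns that begin in block $t$. If it is blocked, its first subpattern has no such occurrence.

To evaluate $\varphi_t(j)$, take the first open subpattern lying entirely after character $j$, if there is one. Compare its whole group with window $t$. This costs at most $G^2\cdot2\Delta=O(n)$. Now follow the placement that defines $\varphi_t(j)$, and stop at the first subpattern that cannot begin in block $t$. We stop no later than the first subpattern of the next blocked group. All occurrences needed up to that point are known. ∎

*Proof of Theorem 5.1.* Set
$$r=\lfloor R^{1/20}\rfloor,\qquad a=\left\lfloor\sqrt{\frac{\log n}{20\log r}}\right\rfloor,\qquad G=r^a,\qquad J=2a,\qquad D=G^5.$$
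For large $n$ we have $r\ge2$, and $R\le n$ gives $a\ge1$. Also $K=G^2=r^J$ and $G^{10(a+1)}\le r^{20a^2}\le n$. In particular $G^3\le n$.

Run Algorithm 1, and then apply Lemma 5.2 to the maps $\varphi_t$. By Observation 5.3 and Lemma 5.4, the answer is always correct. Since $K^2\ell/D\le n/G$ and $K^2D^{J+1}=G^{10a+9}\le n/G$, we use $O(an/G)$ evaluations. The expected total is therefore $O(n^2\log n/G)$ comparisons. Here
$$\log G=a\log r=\Omega(\sqrt{\log n\log R}),$$
which absorbs the factor $\log n$.

Finally, $2a\le\sqrt{\log n}\le\sqrt R$. So the number of rounds is $2ar+O(\log\log n)\le R^{11/20}+O(\log R)\le R$. ∎

## A Composing Monotone Maps

As in Valiant's merging algorithm [9], we use values on a sparse grid to confine unknown values to short intervals. Here backward trajectories confine forward ones, and forward trajectories confine backward ones.

*Proof of Lemma 5.2.* Put $N=\ell+1$ and extend each map by $\varphi_t(N)=N$. For $0\le a\le b\le K$, define
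$$\Phi_{a,b}=\varphi_b\circ\dots\circ\varphi_{a+1},\qquad\Psi_{a,b}(y)=\min\{v:\Phi_{a,b}(v)\ge y\},$$
where $\Phi_{a,a}$ is the identity. By monotonicity,
$$\Phi_{a,b}(v)\ge y\iff v\ge\Psi_{a,b}(y).\tag{1}$$
It follows that $\Psi_{a,c}=\Psi_{a,b}\circ\Psi_{b,c}$ for $a\le b\le c$.

Let $X_i$ consist of $N$ and the multiples of $D^i$ in $[0,N]$, so that $|X_i|\le N/D^i+2$. By (1), knowing $\Psi_{a,b}$ on $X_i$ confines $\Phi_{a,b}(v)$, for *every* $v$, to a known interval of at most $D^i$ integers. In the same way, knowing $\Phi_{a,b}$ on $X_i$ confines every value $\Psi_{a,b}(y)$.

We maintain the following invariant: *after stage $j$, both $\Phi_{a,b}$ and $\Psi_{a,b}$ are known on $X_{j+2}$ whenever $b-a\le r^j$.*

Stage 0 takes two rounds. First evaluate every $\varphi_t$ on $X_1$, which contains $X_2$. Then, for each $y\in X_2$, evaluate $\varphi_t$ on the interval of at most $D$ integers known to contain $\Psi_{t-1,t}(y)$. This uses $O(K(N/D+D))$ evaluations.

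Suppose stage $j$ is complete. In one round we can now follow any trajectory for up to $r^j$ steps, in either direction, with at most $D^{j+2}$ evaluations per step.

- **Forward from $v$ at index $a$.** For each $t$ with $a\le t<\min(a+r^j,K)$, evaluate $\varphi_{t+1}$ on the interval known to contain $\Phi_{a,t}(v)$. The values $\Phi_{a,a+1}(v),\Phi_{a,a+2}(v),\dots$ can then be read off in turn.
- **Backward from $y$ at index $b$.** For each $t$ with $\max(b-r^j,0)\le t<b$, evaluate $\varphi_{t+1}$ on the interval known to contain $\Psi_{t,b}(y)$. Then, in decreasing order of $t$, obtain $\Psi_{t,b}(y)$ as the least $v$ in this interval with $\varphi_{t+1}(v)\ge\Psi_{t+1,b}(y)$.

In stage $j+1$, start one forward and one backward trajectory from every index and every point of $X_{j+3}$. Advance all of them in parallel for $r$ rounds, stopping at indices $K$ and $0$. This establishes the invariant for $j+1$.

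Each trajectory has at most $K$ steps. For $j+1\le J$, the number of evaluations in the stage is therefore at most
$$2(K+1)\Big(\frac{N}{D^{j+3}}+2\Big)K\,D^{j+2}=O\big(K^2(\ell/D+D^{J+1})\big).$$
After stage $J$ we know $\Phi_{0,K}(0)$, because $K=r^J$ and $0\in X_{J+2}$. The total number of rounds is $rJ+2$. ∎
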